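\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof of the Self-Adaptive Projection Method for
Variational Inequalities with Uniformly Continuous Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems of Wang, Liu
and Yang for Tseng's extragradient method with a self-adaptive stepsize, applied
to a quasimonotone and uniformly continuous operator. One argument yields both
their finite dimensional theorem and their strong convergence theorem in Hilbert
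spaces, and it does not distinguish whether the stepsizes tend to zero. The same
lemmas show that two hypotheses of the strong convergence theorem can be deleted.
\end{abstract}

\section{Introduction}\label{sec1}

Let $H$ be a real Hilbert space, let $C\subseteq H$ be nonempty, closed and
convex, and let $F:H\to H$. The variational inequality $VI(C,F)$ asks for
$u\in C$ with
\[
\langle F(u),q-u\rangle\ge0,\quad\forall q\in C,
\]
and its dual asks for $u\in C$ with
\[
\langle F(q),q-u\rangle\ge0,\quad\forall q\in C.
\]
We write $S$ and $S_D$ for the respective solution sets. For continuous $F$,
testing the dual inequality at $u+t(q-u)$, dividing by $t$ and letting
$t\downarrow0$ shows that $S_D\subseteq S$. For quasimonotone operators the
inclusion can be strict \cite{ye}.

The extragradient method of Korpelevich \cite{kor} solves monotone Lipschitz
problems with two projections onto $C$ per iteration. Censor et al.\ \cite{cen}
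showed that a half space suffices for the second projection, and the scheme of
Tseng \cite{tseng} needs only the first:
\begin{equation}\label{tseng}
\begin{cases}
w_n=P_C(z_n-\lambda_nF(z_n)),\\
z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n)).
\end{cases}
\end{equation}
Without Lipschitz continuity, the stepsizes of such methods are traditionally
found by a linesearch \cite{iusem,thong}. Liu and Yang \cite{ly} instead computed
$\lambda_{n+1}$ in \eqref{tseng} explicitly from the current iterates, and proved
weak convergence for quasimonotone Lipschitz operators. Strong convergence in
that setting was studied in \cite{wly2}, and continuous-time and Bregman variants
in \cite{zl}.

Wang, Liu and Yang \cite[Theorems 4.1 and 4.2]{wly} proved that the rule of
\cite{ly} still works when $F$ is only uniformly continuous. The difficulty is
that $\lambda_n$ may then tend to zero. Their proof, the only one known to us,
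separates the cases $\lim\lambda_n>0$ and $\lim\lambda_n=0$ in two lemmas and in
both theorems. It imports three lemmas from \cite{ly}, and it identifies a weak
cluster point through two further levels of cases.

Our aim is to prove these theorems under the same hypotheses and without that
case analysis. We use three observations.
\begin{enumerate}
\item The amounts $\delta_n$ by which the rule truncates the stepsize are
summable, and $\|z_{n+1}-w_n\|\le\nu\|z_n-w_n\|+\delta_n$ for some $\nu<1$ and
all large $n$. Thus Tseng's linesearch condition holds up to a summable error,
however the stepsizes behave.
\item Applying quasimonotonicity on a whole ball gives an upper bound for
$\|F(w_n)\|$. This bound identifies the weak cluster point in one step.
\item The inequality that selects the cluster point, tested at the cluster point
itself, gives strong convergence. No second descent estimate is needed.
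\end{enumerate}

Several ingredients are due to others. The basic distance estimate is Tseng's.
From \cite{wly} we take the use of Lemma~\ref{growth}, the idea of charging errors
to the decrease of the stepsize, and the choice of a subsequence along which
$\|z_n-w_n\|/\lambda_n\to0$. Chu et al.\ \cite[Theorem 3.4]{chu} also charge
errors in this way, without cases, for a different rule whose stepsizes are
bounded away from zero. The second observation is a quantitative form of the
perturbation argument in \cite{ly,wly}. It is close to the neighborhood argument
of Aussel and Hadjisavvas \cite{ah} and to the inscribed ball estimates of
quasiconvex minimization \cite{kiwiel}.

Section~\ref{sec2} contains two elementary lemmas on the operator, and
Section~\ref{sec3} states the method and the assumptions. In Section~\ref{sec4}
we prove the two theorems of \cite{wly} together, as Theorem~\ref{main}, and then
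strengthen the second of them. Section~\ref{sec5} concludes. The method itself is
unchanged, so we refer to \cite{wly} for numerical experiments.

\section{Preliminaries}\label{sec2}

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use two
textbook facts \cite{bc}. Every bounded sequence in $C$ has a subsequence that
converges weakly to a point of $C$, and the nearest point $P_C(x)$ of $C$ to
$x\in H$ satisfies
\begin{equation}\label{proj}
\langle x-P_C(x),\,P_C(x)-q\rangle\ge0,\quad\forall q\in C.
\end{equation}

\begin{definition}
We call $F:H\to H$ \emph{quasimonotone} if, for all $x,y\in H$,
\[
\langle F(y),x-y\rangle>0\ \Longrightarrow\ \langle F(x),x-y\rangle\ge0.
\]
\end{definition}

\begin{lemma}[\cite{van}]\label{growth}
If $F:H\to H$ is uniformly continuous, there is $M>0$ such that
\[
\|F(x)-F(y)\|\le M\|x-y\|+1,\quad\forall x,y\in H.
\]
\end{lemma}

\begin{proof}
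Choose $M$ so that $\|F(a)-F(b)\|\le1$ whenever $\|a-b\|\le1/M$. Cut the segment
$[x,y]$ into $\lfloor M\|x-y\|\rfloor+1$ equal pieces and use the triangle
inequality.
\end{proof}

\begin{lemma}\label{ball}
Let $F:H\to H$ be quasimonotone and uniformly continuous. If $\{x_k\}$ and
$\{y_k\}$ are bounded and $\liminf_{k\to\infty}\langle F(y_k),x_k-y_k\rangle>0$,
then there is $\rho>0$ such that
\[
\rho\|F(x_k)\|\le\langle F(x_k),x_k-y_k\rangle\quad\text{for all large }k.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{growth}, $F$ is bounded on bounded sets, so
$(x,y)\mapsto\langle F(y),x-y\rangle$ is uniformly continuous on bounded sets.
Hence there are $\rho>0$ and $K$ such that
\[
\langle F(y_k+\rho e),\,x_k-y_k-\rho e\rangle>0
\quad\text{whenever }k\ge K\text{ and }\|e\|\le1.
\]
Quasimonotonicity gives
$\rho\langle F(x_k),e\rangle\le\langle F(x_k),x_k-y_k\rangle$. Take the supremum
over $e$.
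\end{proof}

\section{Self-Adaptive Method}\label{sec3}

The following conditions are those of \cite{wly}. Each result below says which of
them it needs.
\begin{description}
\item[(A1)] $S_D$ is nonempty.
\item[(A2)] $F$ is quasimonotone on $H$.
\item[(A3)] $F$ is uniformly continuous on $H$.
\item[(A4)] $x_k\rightharpoonup u$ implies
$\|F(u)\|\le\liminf_{k\to\infty}\|F(x_k)\|$.
\item[(A5)] If $\{x_k\}\subseteq C$ and $x_k\rightharpoonup u\in S_D$, then for
some $\sigma\ge0$,
\[
\liminf_{k\to\infty}\frac{\langle F(x_k),x_k-u\rangle}{\|x_k-u\|^{2+\sigma}}>0.
\]
\end{description}
We invoke (A5) only when $x_k\ne u$ for all large $k$, so that the quotient is
defined. The exponent $\sigma$ may depend on the sequence.

\begin{algo}[\cite{ly,wly}]\label{alg}\leavevmode
\begin{description}
\item[\normalfont\emph{Step 0:}] Fix $z_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$, a
tolerance $\epsilon\ge0$ and a summable sequence $\xi_n\ge0$. Put $n=1$.
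\item[\normalfont\emph{Step 1:}] Put $w_n=P_C(z_n-\lambda_nF(z_n))$. Stop if
$\|z_n-w_n\|\le\lambda_n\epsilon$.
\item[\normalfont\emph{Step 2:}] Put $z_{n+1}=w_n+\lambda_n(F(z_n)-F(w_n))$.
\item[\normalfont\emph{Step 3:}] Reading the quotient as $+\infty$ when
$F(z_n)=F(w_n)$, put
\[
\lambda_{n+1}=\min\left\{\frac{\mu\|z_n-w_n\|}{\|F(z_n)-F(w_n)\|},\
\lambda_n+\xi_n\right\}.
\]
\item[\normalfont\emph{Step 4:}] Increase $n$ by one and go to Step 1.
\end{description}
\end{algo}

\section{Convergence Analysis}\label{sec4}

If $z_n=w_n$, then $z_n\in S$ by \eqref{proj}. As in \cite{wly}, we therefore take
$\epsilon=0$ and consider a run of Algorithm~\ref{alg} that never stops. In
particular, every $\lambda_n$ is positive. Write
\[
r_n=\|z_n-w_n\|,\qquad d_n=\|F(z_n)-F(w_n)\|.
\]
Step 2 gives $\|z_{n+1}-w_n\|=\lambda_nd_n$ and
$z_n-\lambda_nF(z_n)-w_n=z_n-z_{n+1}-\lambda_nF(w_n)$. Hence \eqref{proj} reads
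\begin{equation}\label{basic}
\lambda_n\langle F(w_n),w_n-q\rangle\le\langle z_n-z_{n+1},w_n-q\rangle,
\quad\forall q\in C.
\end{equation}
The first lemma below comes from expanding the right side of \eqref{basic}, and
the second from bounding it by the Cauchy--Schwarz inequality.

\begin{lemma}\label{fejer}
Under (A1) and (A3), $r_n\to0$ and $\{\|z_n-p\|\}$ converges for every
$p\in S_D$. In particular, $\{z_n\}$ and $\{w_n\}$ are bounded.
\end{lemma}

\begin{proof}
Put $\delta_n=\lambda_n+\xi_n-\lambda_{n+1}\ge0$. Telescoping gives
$\sum_n\delta_n\le\lambda_1+\sum_n\xi_n<\infty$. Fix $\nu\in(\mu,1)$, take $M$
from Lemma~\ref{growth}, and choose $N$ so that $\mu+M\delta_n\le\nu$ for
$n\ge N$. Since $\lambda_{n+1}d_n\le\mu r_n$ by Step 3, for $n\ge N$ we have
\begin{equation}\label{key}
\lambda_nd_n\le\lambda_{n+1}d_n+\delta_nd_n
\le\mu r_n+\delta_n(Mr_n+1)\le\nu r_n+\delta_n.
\end{equation}
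By convexity of the square,
$\lambda_n^2d_n^2\le\nu r_n^2+\delta_n^2/(1-\nu)$. Insert this bound and
\eqref{basic} into the identity
\[
2\langle z_n-z_{n+1},w_n-q\rangle
=\|z_n-q\|^2-\|z_{n+1}-q\|^2-r_n^2+\lambda_n^2d_n^2.
\]
With $\tau_n=(1-\nu)^{-1}\sum_{j\ge n}\delta_j^2$ and
$E_n(q)=\|z_n-q\|^2+\tau_n$, the result is
\begin{equation}\label{descent}
E_{n+1}(q)\le E_n(q)-(1-\nu)r_n^2-2\lambda_n\langle F(w_n),w_n-q\rangle,
\quad\forall q\in C,\ n\ge N.
\end{equation}
For $p\in S_D$ we have $\langle F(w_n),w_n-p\rangle\ge0$. So the nonnegative
sequence $\{E_n(p)\}_{n\ge N}$ is nonincreasing and converges, and
\eqref{descent} forces $r_n\to0$. Since $\tau_n\to0$, the sequence
$\{\|z_n-p\|\}$ converges as well.
\end{proof}

\begin{lemma}\label{residual}
Under (A1) and (A3), $\{w_n\}$ has a subsequence $\{x_k\}$ such that
\begin{equation}\label{approx}
\limsup_{k\to\infty}\langle F(x_k),x_k-q\rangle\le0,\quad\forall q\in C.
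\end{equation}
\end{lemma}

\begin{proof}
Since $r_n\to0$, (A3) gives $d_n\to0$. Suppose that $r_n\ge c\lambda_n$ for some
$c>0$ and all large $n$. Then $\lambda_n\to0$. But for large $n$ we also have
$\lambda_nd_n\le\mu c\lambda_n\le\mu r_n$, so Step 3 gives
$\lambda_{n+1}\ge\lambda_n>0$, a contradiction. Hence $r_n/\lambda_n\to0$ along a
subsequence. This subsequence satisfies \eqref{approx}, because $\{w_n\}$ is
bounded and, by \eqref{basic},
\[
\langle F(w_n),w_n-q\rangle\le\frac{\|z_n-z_{n+1}\|}{\lambda_n}\,\|w_n-q\|
\le\Big(\frac{r_n}{\lambda_n}+d_n\Big)\|w_n-q\|.\qedhere
\]
\end{proof}

We can now prove both convergence theorems at once.

\begin{theorem}[{\cite[Theorems 4.1 and 4.2]{wly}}]\label{main}
Let (A1)--(A4) hold, and let $F$ have no zero in $S\setminus S_D$. If $H$ is
finite dimensional, or if (A5) holds, then $\{z_n\}$ converges strongly to a
point of $S_D\subseteq S$.
\end{theorem}

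\begin{proof}
Take $\{x_k\}$ from Lemma~\ref{residual} and pass to a subsequence with
$x_k\rightharpoonup u\in C$. Suppose that $u\notin S_D$. Then some $q\in C$
satisfies
\[
0<\langle F(q),u-q\rangle=\lim_{k\to\infty}\langle F(q),x_k-q\rangle.
\]
Lemma~\ref{ball} with $y_k=q$, together with \eqref{approx}, gives $F(x_k)\to0$,
so $F(u)=0$ by (A4). Thus $u$ is a zero of $F$ in $S\setminus S_D$, which is
excluded. Therefore $u\in S_D$.

By Lemma~\ref{fejer}, $\ell=\lim_n\|z_n-u\|$ exists and equals
$\lim_k\|x_k-u\|$. Suppose that $\ell>0$. Then $\{x_k\}$ converges weakly but not
strongly, so $H$ is infinite dimensional. Moreover, by \eqref{approx} with $q=u$,
the quotient in (A5) has nonpositive upper limit for every $\sigma\ge0$, so (A5)
fails. This contradicts the hypothesis. Hence $\ell=0$.
\end{proof}

The proof of the results of \cite{wly} is now complete. As a supplement, we apply
Lemma~\ref{ball} with a moving center and find that, under (A5), neither (A4) nor
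the condition on the zeros of $F$ is needed. Whereas Theorem~\ref{main} uses (A5)
only along a subsequence of $\{w_n\}$, the next proof uses it for another
sequence in $C$. Its last step is the usual Cauchy argument for Fej\'er monotone
sequences; see \cite[Chapter 5]{bc}.

\begin{theorem}\label{extra}
Under (A1)--(A3) and (A5), $\{z_n\}$ converges strongly to a point of $S$.
\end{theorem}

\begin{proof}
Fix $p\in S_D$ and let $\ell=\lim_n\|z_n-p\|=\lim_n\|w_n-p\|$. We may assume
$\ell>0$, since otherwise $z_n\to p\in S$. For $t\in(0,1)$ put
$y_n(t)=p+t(w_n-p)\in C$. We claim that, for some $t$,
\begin{equation}\label{center}
\liminf_{n\to\infty}\langle F(y_n(t)),y_n(t)-p\rangle>0.
\end{equation}
If not, for each $k\ge2$ there is $m_k\ge k$ such that $v_k=y_{m_k}(1/k)$
satisfies $\langle F(v_k),v_k-p\rangle\le2^{-k}$. Since $k\|v_k-p\|\to\ell>0$,
the sequence $\{v_k\}$ converges to $p$ and violates (A5) for every $\sigma$.

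Fix $t$ as in \eqref{center}. We have
$w_n-y_n(t)=\frac{1-t}{t}(y_n(t)-p)=(1-t)(w_n-p)$, so Lemma~\ref{ball} applies to
$\{w_n\}$ and $\{y_n(t)\}$ and gives $\rho>0$ with
\[
\rho\|F(w_n)\|\le(1-t)\langle F(w_n),w_n-p\rangle\quad\text{for all large }n.
\]
Summing \eqref{descent} with $q=p$ now shows that
$\sum_n\lambda_n\|F(w_n)\|<\infty$. Let $D$ be the diameter of $\{w_n\}$. For
$n>m\ge N$, summing \eqref{descent} with $q=w_m$ from $m$ to $n-1$ yields
\[
\|z_n-w_m\|^2\le r_m^2+\tau_m+2D\sum_{j\ge m}\lambda_j\|F(w_j)\|.
\]
The right side tends to zero as $m\to\infty$, and so does $\|z_m-w_m\|$. Hence
$\{z_n\}$ is a Cauchy sequence, and $\{z_n\}$ and $\{w_n\}$ have a common limit
$u\in C$. By \eqref{approx} and the continuity of $F$, $u\in S$.
\end{proof}

\begin{remark}
Theorem~\ref{extra} covers problems that Theorem~\ref{main} does not. Let
$H=C=\mathbb R$ and $F(x)=\min\{x,|x-2|\}$. This function is Lipschitz
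continuous, and it is quasimonotone because it is negative exactly on
$(-\infty,0)$. Here $S_D=\{0\}$ and $S=\{0,2\}$. Condition (A5) holds with
$\sigma=0$, although $F$ vanishes at $2\in S\setminus S_D$.
\end{remark}

\section{Conclusion}\label{sec5}

Both convergence theorems of Wang, Liu and Yang follow from the projection
inequality \eqref{basic}, the stepsize estimate \eqref{key} and the ball estimate
of Lemma~\ref{ball}. The argument needs neither the limit of the stepsizes, nor
the earlier theory for Lipschitz operators, nor a comparison of projection
residuals at different stepsizes. Under (A5), it also gives strong convergence
without weak lower semicontinuity of $\|F\|$ and without an additional condition
on the zeros of $F$.

\end{document}
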